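# Residuals without their order: second-order bandwidth theory for arbitrary equivariant estimators in Gaussian partly linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators of the slope of a partly linear model are obtained by smoothing the data and applying a robust regression method to the residuals. The available expansions for choosing the bandwidth require a smooth score, which excludes median regression, least trimmed squares and least median of squares. For normal errors and linear smoothers satisfying locality, spectral and bias conditions, we show that the unordered residuals are very close in total variation to a rotation invariant sample, up to location and sign. This gives the effect of smoothing on the mean square error of every permutation invariant, affine equivariant fit with intercept, under a fourth moment condition alone. For kernel smoothing on a regular grid, with no boundary effects and nonvanishing leading constants, all such root-$n$ estimators share the optimal bandwidth of least squares, of order $n^{-2/9}$. Least median of squares needs $n^{-4/15+o(1)}$ or $n^{-1/6+o(1)}$, according to the sign of an explicit constant. For smooth, possibly heavy-tailed error densities and local $M$-smoothers run on slightly randomized data, we prove a first-order version: over a range of bandwidths, every permutation and translation invariant statistic has asymptotically the same law on the residuals as on the true errors.

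*AMS Subject Classification:* Primary 62G20, Secondary 62F35, 62G08.

*Key words and phrases:* Bandwidth; Equivariance; Least Median of Squares; Partly Linear Models; Second-Order Asymptotics; Total Variation.

## 1 Introduction

Consider the partly linear model
$$y_i=\mathbf x_i^T\beta+g(t_i)+\epsilon_i,\qquad \mathbf x_i=\phi(t_i)+\eta_i\in\mathbb R^p, \tag{1}$$
with fixed design points $t_i$ and i.i.d. errors $(\eta_i,\epsilon_i)$. Robinson (1988) and Speckman (1988) estimate $\beta$ by smoothing $\mathbf x$ and $y$ against $t$ and applying least squares to the residuals. Bianco and Boente (2004) replace both steps by robust ones.

The bandwidth $h$ does not enter the limit law of these estimators, so its choice is a second-order problem. For least squares and a kernel of order two, Linton (1995) found that the best $h$ is of order $n^{-2/9}$, and that smoothing then adds a fraction of order $n^{-7/9}$ to the mean square error. Boente and Rodriguez (2008) gave a corresponding expansion for $GM$-estimators with a twice differentiable score. Their simulations also use the resulting bandwidth with least trimmed squares (LTS) and least median of squares (LMS), to which the expansion does not apply.

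There is a basic obstacle to extending it. Already for a sample median, the remainder of the linear approximation has order $n^{-3/4}$ (Kiefer, 1967). Its square is a fraction $n^{-1/2}$ of the risk, far more than the effect to be measured. LMS converges at rate $n^{-1/3}$ and has no linear approximation at all (Kim and Pollard, 1990). The theory for nonsmooth criteria that we know, such as Lee (2003) and Chen, Linton and Van Keilegom (2003), is of first order. Recent higher-order corrections, such as those of Bonhomme, Jochmans and Weidner (2024), work with smooth estimating equations.

In this paper we approximate the law of the residuals and leave the estimator arbitrary. The residual vector is far from an i.i.d. sample in total variation, because its low frequencies have been removed. A regression method, however, ignores the order of its inputs, and forgetting the order erases almost every trace of the smoother.

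For normal errors and linear smoothers, we show that essentially only the sample mean and covariance matrix retain such a trace. The approximation is accurate enough to give the second-order risk of an arbitrary equivariant estimator. It shows that the optimal bandwidth is the same for all root-$n$ estimators with fourth moments of the natural order, and that cube-root estimators need a different rate.

The closest earlier results are of two kinds. Mammen (1996), Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2007) expand the empirical process of residuals. This determines the first-order behavior of sufficiently regular functionals, but gives no control in total variation. Han and Niles-Weed (2024) compare a shuffled sample of *independent*, non-identically distributed variables with an i.i.d. sample. Like them, we use a second moment and an orthogonal expansion, but our coordinates are dependent and our second-order comparison is with a rotation invariant law. The second moment method for mixtures is classical (Ingster and Suslina, 2003). So is the decomposition of an equivariant estimator, at an exactly normal sample, into least squares and an independent term (Andrews et al., 1972).

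Section 2 gives the approximation of the residuals. Section 3 derives the mean square error and the optimal bandwidths. Section 4 treats non-normal errors and local $M$-smoothers at first order. Proofs are in the Appendix.

## 2 The residuals of a linear smoother as an unordered sample

In Sections 2 and 3, $\eta_i\sim N(0,\Sigma_\eta)$ and $\epsilon_i\sim N(0,\sigma^2)$ are independent, with $\Sigma_\eta$ nonsingular and $\sigma>0$. Put $q=p+1$.

There are $n'\ge n$ observations. The $n\times q$ matrix of residuals is $(\widehat\eta,\widehat r)=A(\mathbf x,y)$, for a deterministic $n\times n'$ matrix $A$. Usually $n'=n$ and $A=I-W$ for a smoother $W$. Taking $n'>n$ allows the residuals near the boundary to be discarded.

Write $\Gamma=AA^T$ and $H=I-\mathbf 1\mathbf 1^T/n$. Let $(\phi,g)$ also denote the matrix with rows $(\phi(t_i)^T,g(t_i))$. For constants $c_0>1$, $\kappa>0$ and sequences $m=m_n\le n$, $b=b_n$, we assume the following.

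**A.1.** $|\Gamma_{ij}-1_{\{i=j\}}|\le c_0/m$ and $\sum_j|\Gamma_{ij}|\le c_0$.

**A.2.** The eigenvalues of $H\Gamma H$ on $\mathbf 1^\perp$ lie in $[n^{-c_0},\,2-1/c_0]$.

**A.3.** The rows of the bias matrix $A(\phi,g)$ have norm at most $b$. Moreover, $m\ge n^{1/2+\kappa}$ and $b\le n^{-\kappa}\min(n^{-1/4},m/n)$.

Here $m$ plays the role of the number of points in a smoothing window. No other condition is placed on the design. Let $s^2=\operatorname{tr}(H\Gamma H)/(n-1)$, and define the standardized residuals
$$X=s^{-1}H\big(\widehat\eta\,\Sigma_\eta^{-1/2},\ (\widehat r-\widehat\eta\beta)/\sigma\big).$$
Let $X_0=HZ_0$, where $Z_0$ is an $n\times q$ standard normal matrix. Finally, put
$$\zeta^2=\frac1m+b^2,\qquad \Lambda=1+nb^2+\sum_i\Big|\Gamma_{ii}-\frac{\operatorname{tr}\Gamma}n\Big|,\qquad \delta_n=\frac{\zeta^2\Lambda}{\sqrt n}.$$
Since $\Lambda=O(n\zeta^2)$, we have $\delta_n=O(\sqrt n\,\zeta^4)=O(n^{-\kappa}\zeta^2)$.

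**Theorem 2.1.** *Assume normal errors and A.1 to A.3. Let $O$ be independent of $X$ and uniformly distributed on the orthogonal matrices that fix $\mathbf 1$. Let $F$ be any measurable function with $F(\pm\Pi x)=F(x)$ for all permutation matrices $\Pi$. Then, for $n\ge n_0$,*
$$|EF(X)-EF(OX)|\le C\delta_n\{EF(X_0)^2\}^{1/2}$$
*whenever the right side is finite. The constants $C,n_0$ depend only on $c_0,\kappa,p,\Sigma_\eta,\sigma$.*

**Corollary 2.1.** *Under the same assumptions, consider a statistic of $n$ points in $\mathbb R^q$ that is invariant under permutations of the points and under nonsingular affine maps of $\mathbb R^q$. Its law on the residuals is within $C\delta_n$, in total variation, of its law on an i.i.d. normal sample.*

For example, an affine invariant test of normality or of outlyingness keeps its finite-sample critical values, with an error of at most $C\delta_n$ in level.

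**Remark 2.1.** The lower bound in A.2 cannot simply be dropped. Residuals from block means have subsets with exactly equal averages, which is an invariant event of probability zero for a normal sample. If $W$ is symmetric with spectrum in $[0,1]$, as for projections and smoothing splines, A.2 holds once $W$ is replaced by $(1-n^{-2})W$.

## 3 Choice of the smoothing parameter

### 3.1 Preliminaries: equivariant estimators

Let $\mathcal T_n$ be the class of measurable maps $T:\mathbb R^{n\times p}\times\mathbb R^n\to\mathbb R^p$ that are invariant under permutations of the rows and satisfy
$$T(\mathbf xG+\mathbf 1\mathbf u^T,\ ay+\mathbf x\gamma+a'\mathbf 1)=G^{-1}\{aT(\mathbf x,y)+\gamma\} \tag{2}$$
for all nonsingular $G$, all $a\ne0$ and all $\mathbf u,\gamma,a'$. We allow $T$ to be undefined on an invariant null set. Thus $T$ is the slope of a regression, scale and affine equivariant fit with an intercept. No continuity is required.

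The estimator under study is $\widehat\beta=T(\widehat\eta,\widehat r)$. The map $T$ enters our expansions only through two numbers, both computed at a standard normal sample:
$$v_n=p^{-1}E|T(Z_0)|^2,\qquad u_n=\{E|T(Z_0)|^4\}^{1/2}.$$
Fix $\mathbf c\ne0$, and put $\mathbf d=\Sigma_\eta^{-1}\mathbf c$ and $\sigma_c^2=\sigma^2\mathbf c^T\mathbf d$. If the conditional means of $\mathbf x$ and $y$ could be removed exactly, the mean square error for $\mathbf c^T\beta$ would be $\sigma_c^2v_n$. The cost of smoothing is therefore
$$\mathcal E_n=E\{\mathbf c^T(\widehat\beta-\beta)\}^2-\sigma_c^2v_n .$$

### 3.2 The mean square error

Let $(B_\phi,B_g)=HA(\phi,g)$ and $D=s^{-2}H\Gamma H-H$. Let $\widehat\beta_{\rm LS}$ and ${\rm RSS}$ be the slope and the residual sum of squares in the least squares fit of $\widehat r$ on $(\mathbf 1,\widehat\eta)$.

**Theorem 3.1.** *Assume normal errors and A.1 to A.3. The following hold uniformly over $T\in\mathcal T_n$.*

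*(a) The law of $\widehat\beta$ is within $O(\delta_n)$, in total variation, of the law of*
$$\widehat\beta_{\rm LS}+{\rm RSS}^{1/2}(\widehat\eta^TH\widehat\eta)^{-1/2}\xi .$$
*Here $\xi$ is spherically symmetric and independent of the data, and its law does not depend on the smoother.*

*(b) If $u_n<\infty$, then*
$$\mathcal E_n=\frac{\sigma_c^2\operatorname{tr}D^2}{n^2}+\Big(\frac{\mathbf d^TB_\phi^TB_g}{n}\Big)^2+v_n\,\frac{\mathbf c^T\mathbf d\,|B_g|^2-\sigma^2|B_\phi\mathbf d|^2}{n}+O\Big(u_n\delta_n+\frac{b^2}n+b^6+\frac1{n^2}\Big). \tag{3}$$

The first two terms do not involve $T$. If $u_n=O(1/n)$ and $m=o(n)$, everything else in (3) is $o\{(nm)^{-1}+b^4\}$. To this order, all such estimators pay the same absolute price for smoothing, whatever their efficiency.

### 3.3 Optimal kernel bandwidths

Let $t_i=i/n$ for $1-nh\le i\le n+nh$, and keep the residuals with $1\le i\le n$. The additional points remove boundary effects, as in the simulations of Boente and Rodriguez (2008).

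Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$ and nonincreasing on $[0,1]$. We smooth with weights $w_{i-j}$, where $w_j\propto K(j/(nh))$ and $\sum_jw_j=1$. Assume that $g$ and $\phi$ are twice continuously differentiable on a neighborhood of $[0,1]$. With $\mu_2=\int u^2K(u)\,du$, and with variances and covariances taken under the uniform law on $[0,1]$, define
$$a_1=\frac{\mu_2^2}4\operatorname{Cov}(\mathbf d^T\phi'',g''),\qquad a_2=\sigma_c^2\int(K*K-2K)^2,$$
$$a_3=\frac{\mu_2^2}4\big\{\mathbf c^T\mathbf d\operatorname{Var}(g'')-\sigma^2\operatorname{Var}(\mathbf d^T\phi'')\big\}.$$
Fix $0<\kappa\le1/50$ and let $\mathcal H_n=[n^{-1/2+\kappa},n^{-1/8-\kappa}]$.

**Theorem 3.2.** *In this setting, with normal errors, let $T\in\mathcal T_n$ satisfy $u_n=O(n^{-1/2-5\kappa})$ and $u_n\le n^{o(1)}v_n$. Uniformly over $h\in\mathcal H_n$,*
$$\mathcal E_n(h)=\frac{a_2}{n^2h}+a_1^2h^8+a_3v_nh^4+o\Big(\frac1{n^2h}+h^8+v_nh^4\Big). \tag{4}$$
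*Suppose $a_1\neq0$, and let $h_n$ minimize $\mathcal E_n$ over $\mathcal H_n$.*

*(i) If $n^{8/9}v_n\to0$, then $h_n\sim\{a_2/(8a_1^2)\}^{1/9}n^{-2/9}$.*

*(ii) If $n^{8/9}v_n\to\infty$ and $a_3>0$, then $h_n\sim\{a_2/(4a_3n^2v_n)\}^{1/5}$.*

*(iii) If $n^{8/9}v_n\to\infty$ and $a_3<0$, then $h_n\sim\{|a_3|v_n/(2a_1^2)\}^{1/4}$, and $\mathcal E_n(h_n)<0$ for large $n$.*

The bandwidth in (i) is Linton's, with the derivatives centered because an intercept is fitted. It involves no feature of $T$.

The term $a_3v_nh^4$ has a simple meaning. The part of $g$ left in the residuals adds noise, while the part of $\phi$ left there spreads out the regressors. The net effect is proportional to the variance of the estimator, so it matters for slowly converging estimators.

### 3.4 Median and trimmed regression

The moment conditions concern only the ordinary linear model. We verify them for least absolute deviations (LAD), LTS with coverage $\lceil\alpha n\rceil$ for a fixed $\alpha\in[1/2,1)$, and LMS (Rousseeuw, 1984), each with an intercept.

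**Proposition 3.1.** *For LAD and LTS, $u_n$ and $v_n$ are both $n^{-1+o(1)}$. For LMS, both are $n^{-2/3+o(1)}$.*

When $a_1\ne0$, Theorem 3.2 therefore gives the following.

| Regression step | Optimal bandwidth in $\mathcal H_n$ | Cost $\mathcal E_n(h_n)$ |
|---|---|---|
| Least squares, LAD, LTS | $\sim\{a_2/(8a_1^2)\}^{1/9}n^{-2/9}$ | order $n^{-16/9}$, same constant |
| LMS, $a_3>0$ | $n^{-4/15+o(1)}$ | $n^{-26/15+o(1)}$ |
| LMS, $a_3<0$ | $n^{-1/6+o(1)}$ | $-n^{-4/3+o(1)}$ |

**Remark 3.1.** The kernel average may be replaced by the local Huber estimate with cutoff $\log n$, whose score is bounded for each $n$. Under normal errors the two coincide, except on an event of probability $O(n^{-k})$ for every $k$. Hence Corollary 2.1 and Theorem 3.1(a) also hold for this smoother.

## 4 Non-normal errors and local $M$-smoothers

A common optimal bandwidth should not be expected without normality. The bias constant of Boente and Rodriguez (2008) then depends on the weights given to the covariates. At first order, however, the residuals can still replace the errors.

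Let $Z_i=(\eta_i^T,\beta^T\eta_i+\epsilon_i)^T$ be the deviation of $(\mathbf x_i^T,y_i)^T$ from its mean $\mu(t_i)$. Run the smoother on the randomized data $\mu(t_i)+U_i$, where $U_i=Z_i+\tau_nN_i$, $0<\tau_n\le1$, and the $N_i$ are independent standard normal vectors. Then subtract the fitted values from the *original* observations. The residuals are $Z_i-\Delta_i$, $1\le i\le n$, where the smoothing error $\Delta_i$ is a function of the $U_j$. Randomization of this kind is used in selective inference (Tian and Taylor, 2018).

**B.1.** $Z_i$ has a positive density $f$, and $\log f$ has bounded derivatives of orders two and three.

**B.2.** With probability tending to one, for all $1\le i\le n$,
$$|\Delta_i|\le\rho_n,\qquad |e_i|\le\rho_n,\qquad \Big|\Delta_i-e_i-\sum_{j=1}^nW_{ij}\Psi_n(U_j)\Big|\le\rho_n^2 .$$
The vectors $e_i$ may depend on the $U_j$ with $j\notin\{1,\dots,n\}$. The function $\Psi_n$ takes values in a space of fixed dimension, with $|\Psi_n|\le c_0$ and $E\Psi_n(U_1)=0$. The matrices $W_{ij}$ are deterministic, with $|W_{ij}|\le c_0\rho_n^2$ and $\sum_j(|W_{ij}|+|W_{ji}|)\le c_0$.

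**B.3.** $n\rho_n^2\to\infty$ and $n\rho_n^3/\tau_n^2\to0$.

Condition B.1 holds, for example, when the components of $(\eta_i,\epsilon_i)$ are independent and each is normal, logistic, Student, Cauchy, or normal contaminated by Cauchy.

**Theorem 4.1.** *Assume B.1 to B.3. Uniformly over all statistics invariant under permutations and common translations of their $n$ arguments, the total variation distance between their laws on $(Z_i-\Delta_i)_{i\le n}$ and on $(Z_i)_{i\le n}$ tends to zero.*

**Corollary 4.1.** *Take the design, weights and functions $g,\phi$ of Section 3.3. Assume B.1 and that each coordinate of $Z_i$ is symmetric. Smooth each coordinate of the randomized data by a local $M$-estimate with fixed scale, whose score is odd, bounded, nondecreasing and nonconstant, with three bounded derivatives. If $n^{-1/3+\kappa}\le h\le n^{-1/6-\kappa}$ and $\tau_n=n^{-\kappa/2}$, the conclusion of Theorem 4.1 holds.*

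Every limit law for such a statistic in the linear model thus carries over to (1). This includes the cube-root limit of the LMS slope, and fits whose tuning constants are chosen from the residuals in an invariant way.

## 5 Concluding Remarks

At the normal model, the optimal bandwidth can be found without expanding the regression estimator. In the setting of Theorem 3.2 it depends on the estimator only through $v_n$, and for root-$n$ estimators it does not depend on the estimator at all.

The second-order results assume normal errors, a linear first step, an intercept and a deterministic bandwidth. Theorem 4.1 allows other errors and nonlinear smoothers, but it is of first order and uses randomization. We have not obtained second-order expansions for nonsmooth estimators under other error laws or with data-driven bandwidths.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, $F$ or $T$. We write $\lesssim$ for an inequality up to such a constant, and take $n$ large.

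We use one concentration inequality. For a function $F$ of a uniform random permutation $\pi$, let $F^{ij}$ be its value after the transposition $(i\,j)$. Then, with an absolute constant $C$,
$$Ee^{F-EF}\le E\exp\Big\{\frac Cn\sum_{i,j}(F-F^{ij})^2\Big\}. \tag{P.1}$$
This is the modified logarithmic Sobolev inequality for random transpositions (Gao and Quastel, 2003; Bobkov and Tetali, 2006), combined with Theorem 2.1 of Bobkov and Götze (1999). In particular, if every transposition changes $F$ by at most $a$, then $Ee^{\lambda(F-EF)}\le e^{C\lambda^2na^2}$.

### Proof of Theorem 2.1

Work on $\mathbb V=\mathbf 1^\perp$. The columns of $X$ are independent and normal, with covariance $I+D$ on $\mathbb V$. Their means, denoted generically by $\mathbf b$, lie in $\mathbb V$ and have entries $O(b)$.

By A.1, the row averages of $\Gamma-I$ are $O(1/n)$, and $s^2=1+O(1/m)$. It follows that
$$\operatorname{tr}D=0,\qquad |D_{ij}|\lesssim\frac1m,\qquad \sum_j|D_{ij}|\lesssim1,\qquad \sum_i|D_{ii}|\lesssim\Lambda. \tag{P.2}$$
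The two middle bounds also hold for $D^2$. By A.2, the spectrum of $D$ lies in $[-1+n^{-C},1-1/C]$.

Let $\gamma$ be the law of $X_0$, and let $L\in L^2(\gamma)$ be the density of $X$ with respect to $\gamma$. Let $\bar L$ be the average of $L$ over the group $\{\pm\Pi\}$, and $L^\circ$ its average over the orthogonal group of $\mathbb V$. Then $EF(X)-EF(OX)=\langle F,\bar L-L^\circ\rangle$, so it suffices to prove
$$\|\bar L-L^\circ\|\lesssim\delta_n. \tag{P.3}$$
A subscript $j$ will denote the component in the Hermite chaos of degree $j$. Both averages are orthogonal projections that preserve each chaos.

**Step 1: the overlap of two orderings.** Let $\Pi$ be a uniform random permutation matrix, and put
$$D'=\Pi D\Pi^T,\qquad \mathbf b'=\Pi\mathbf b,\qquad M=DD',\qquad k_j=\langle L_j,L_j\circ\Pi^T\rangle .$$
For $0\le t\le1$, the function $\sum_jt^jL_j$ is the density of the normal law with means $t\mathbf b$ and covariance $I+t^2D$. A Gaussian integration therefore shows that $\Omega_t=\sum_jt^jk_j$ satisfies
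$$\begin{aligned}\log\Omega_t={}&-\frac q2\log\det(I-t^2M)+\sum_{\mathbf b}\Big\{t\,\mathbf b^T(I-t^2M^T)^{-1}\mathbf b'\\&\quad+\frac{t^2}2\mathbf b^T(I-t^2M^T)^{-1}D'\mathbf b+\frac{t^2}2\mathbf b'^T(I-t^2M)^{-1}D\mathbf b'\Big\}.\end{aligned} \tag{P.4}$$

Put $\omega=\sqrt n\,\zeta^2\le2n^{-\kappa}$, $V=\|M\|_F^2=\operatorname{tr}(D^2D'^2)$, and
$$S=|\operatorname{tr}M|+V+\sum_{\mathbf b}\big\{|\mathbf b^T\mathbf b'|+|\mathbf b^TD'\mathbf b|+|\mathbf b'^TD\mathbf b'|+|D'\mathbf b|^2+|D\mathbf b'|^2\big\}.$$
For symmetric $G$ with $G\mathbf 1=0$, we have $E\,\Pi G\Pi^T=H\operatorname{tr}G/(n-1)$. Also $\operatorname{tr}D^2\lesssim n/m$. Hence each statistic in $S$, before absolute values are taken, has mean $O(\omega^2)$. By (P.2), a transposition changes it by $O(\zeta^2)$. For $V$, these two bounds improve to $O(n/m^2)$ and $O(1/m)$. By (P.1), for $\lambda\ge0$,
$$Ee^{\lambda S}\le Ce^{C(\lambda+\lambda^2)\omega^2},\qquad Ee^{\lambda V}\le e^{C(\lambda+\lambda^2)n/m^2}. \tag{P.5}$$

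Let $t$ be complex with $|t|^2V^{1/2}\le1/2$, and expand the inverses in (P.4) in geometric series. Every term after the first has one of the vectors $D'\mathbf b$, $D\mathbf b'$ at each end. Moreover, the eigenvalues $z$ of $M$ satisfy $\sum|z|^2\le V$. Thus (P.4) extends analytically to this disc, and there
$$|\log\Omega_t|\lesssim(1+|t|^4)S. \tag{P.6}$$

We also need a bound on $\Omega_1$ when $V>1/4$. Since $|z|\le1-n^{-C}$,
$$-\log|1-z|\le\operatorname{Re}z+C|z|^2\log n .$$
At $t=1$, the expression in braces in (P.4) is the maximum over $x\in\mathbb V$ of
$$\tfrac12\big\{|x|^2-(x-\mathbf b)^T(I+D)^{-1}(x-\mathbf b)-(x-\mathbf b')^T(I+D')^{-1}(x-\mathbf b')\big\}.$$
This is at most $Cnb^2$, because $(I+D)^{-1}\ge(1/2+1/C)I$. Consequently, in all cases,
$$\log\Omega_1\le CS+\lambda_0V1_{\{V>1/4\}},\qquad \lambda_0=C(\log n+nb^2).$$
By A.3, $\lambda_0=o(m^2/n)$. Take $\lambda_1=m^2/(C_1n)$ with $C_1$ large. Then (P.5) gives
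$$E\big[e^{4\lambda_0V};V>1/4\big]\le e^{-\lambda_1/4}Ee^{2\lambda_1V}\le1 .$$
By the Cauchy–Schwarz inequality, $E\Omega_1^2\lesssim1$. In particular,
$$\|L^\circ\|^2\le\|\bar L\|^2\le E\Omega_1\lesssim1. \tag{P.7}$$

**Step 2: high degrees.** On $\{S\le\omega^{1/2}\}$, (P.6) shows that $\Omega_t$ is bounded for $|t|\le R=\omega^{-1/8}/2$. Cauchy's estimates give $\sum_{j>J}|k_j|\lesssim R^{-J}$ on this event.

By (P.5), the complement has probability at most $Ce^{-1/(C\omega)}$. On it we use
$$\Big|\sum_{j>J}k_j\Big|\le\Omega_1+\sum_{j\le J}\|L_j\|^2\le\Omega_1+n^{C_J}.$$
The last bound holds because the coefficient tensors of $L_j$, described in Step 3, have bounded entries. Since $E\Omega_1^2\lesssim1$, a fixed $J=J(\kappa)$ gives
$$\sum_{j>J}\|\bar L_j-L_j^\circ\|^2\le\sum_{j>J}Ek_j\le n^{-4}\le\delta_n^2 .$$

**Step 3: low degrees.** Fix $j\le J$. Up to a constant factor, $L_j$ is isometrically identified with the $j$th derivative at zero of
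$$(a_1,\dots,a_q)\mapsto\exp\sum_{l=1}^q\big(a_l^T\mathbf b_l+\tfrac12a_l^TDa_l\big).$$
For each choice of column labels, this derivative is a sum of boundedly many tensors $\mathsf S\in\mathbb V^{\otimes j}$. Each $\mathsf S$ is a product of copies of $D$ and of the vectors $\mathbf b_l$. For odd $j$ both averages vanish, so let $j$ be even.

For a partition $\mathcal P$ of $\{1,\dots,j\}$, let $e_{\mathcal P}$ be $n^{-|\mathcal P|/2}$ times the indicator that the $j$ indices are constant on each block. These unit tensors span the permutation invariant tensors. Hence the tensors $\tilde e_{\mathcal P}=H^{\otimes j}e_{\mathcal P}$ span the permutation invariant part of $\mathbb V^{\otimes j}$.

If $\mathcal P$ has a singleton, then $\tilde e_{\mathcal P}=0$. Otherwise $\|\tilde e_{\mathcal P}-e_{\mathcal P}\|\lesssim n^{-1/2}$, because applying $I-H$ in one coordinate leaves a tensor of norm $n^{-1/2}$. For $\mathcal P\ne\mathcal P'$,
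$$\langle e_{\mathcal P},e_{\mathcal P'}\rangle=n^{|\mathcal P\vee\mathcal P'|-(|\mathcal P|+|\mathcal P'|)/2}\le n^{-1/2}.$$
So the $\tilde e_{\mathcal P}$ without singletons have Gram matrix $I+O(n^{-1/2})$.

If $\mathcal P$ is a pairing, $\tilde e_{\mathcal P}$ is a multiple of a product of copies of $H$, and is rotation invariant. Orthogonalizing the other $\tilde e_{\mathcal P}$ against the pairings shows that the two averages of $\mathsf S$ differ in norm by at most
$$C\max_{\mathcal P\text{ not a pairing}}|\langle\mathsf S,e_{\mathcal P}\rangle|+Cn^{-1/2}\max_{\mathcal P\text{ a pairing}}|\langle\mathsf S,e_{\mathcal P}\rangle|, \tag{P.8}$$
where only partitions without singletons occur. For $j\le2$ the two averages are equal, so suppose $j\ge4$.

Draw a graph with a vertex for each block of $\mathcal P$, an edge for each factor $D$, and a leg for each factor $\mathbf b_l$. Then $\langle\mathsf S,e_{\mathcal P}\rangle$ factors over the connected components. A component with $v$ vertices, $e$ edges and $l$ legs has excess $x=2e+l-2v\ge0$. Put $\theta=\Lambda/\sqrt n$, so that $\zeta^2\le n^{-1/2}\le\theta\lesssim1$.

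- If $v=1$, the last bound in (P.2), or $nb^2\le\Lambda$ when $e=0$, shows that the component contributes $O(\theta\zeta^x)$.
- If $v\ge2$, sum along a spanning tree using the row sums in (P.2), and bound each remaining edge by $C/m$. The contribution is $O(n^{1-v/2}\zeta^{2(e-v+1)+l})=O(\zeta^{2+x})$, which is again $O(\theta\zeta^x)$.

If $\mathcal P$ is not a pairing, the total excess $j-2|\mathcal P|$ is positive and even. The product is then $O(\theta\zeta^2)$.

If $\mathcal P$ is a pairing, there is either a component with $v\ge2$ or at least two components. The product is then $O(\zeta^2+\theta^2)$. Since $\Lambda\lesssim n\zeta^2$, we have $n^{-1/2}(\zeta^2+\theta^2)\lesssim\theta\zeta^2$.

Thus (P.8) is $O(\theta\zeta^2)=O(\delta_n)$. Together with Step 2, this proves (P.3). $\square$

### Proof of Corollary 2.1

The matrix $X$ has full column rank almost surely. We can write $OX=Q(X^TX)^{1/2}$, where $Q$ is a uniform orthonormal $q$-frame in $\mathbb V$, independent of $X$. The matrix $X_0$ has a representation of the same form. An affine invariant statistic therefore has the same law on $OX$ as on $X_0$. Apply Theorem 2.1 to indicator functions. $\square$

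### Proof of Theorem 3.1

By (2), we may take $\beta=0$, $\Sigma_\eta=I$ and $\sigma=1$, replacing $\mathbf c$ by $\sigma\Sigma_\eta^{-1/2}\mathbf c$. Then $\widehat\beta=T(X)$, and $T(-X)=T(X)$.

Let $G=(\widehat\eta^TH\widehat\eta)^{1/2}$. For a uniform frame $Q=(Q_1,Q_2)$ independent of the data,
$$sOX=\big(Q_1G,\ {\rm RSS}^{1/2}Q_2+Q_1G\widehat\beta_{\rm LS}\big).$$
Hence $T(OX)=\widehat\beta_{\rm LS}+{\rm RSS}^{1/2}G^{-1}\xi$, with $\xi=T(Q)$. Multiplying $Q_1$ on the right by an orthogonal matrix shows that $\xi$ is spherically symmetric. Theorem 2.1 now gives (a).

For (b), the same decomposition applies to $T(X_0)$. It shows that $E\xi\xi^T=\chi_nI$ is finite and, by the inverse Wishart mean, that
$$v_n=\chi_n+\frac{1+\chi_n}{n-p-2}. \tag{P.9}$$
Put $\Xi=X^TX/(n-1)-I$, partitioned into blocks of sizes $p$ and $1$. By Theorem 2.1,
$$E(\mathbf c^T\widehat\beta)^2=EF_1(\Xi)+\chi_nEF_2(\Xi)+O(u_n\delta_n),$$
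where
$$F_1=\{\mathbf c^T(I+\Xi_{11})^{-1}\Xi_{12}\}^2,\qquad F_2=\{1+\Xi_{22}-\Xi_{21}(I+\Xi_{11})^{-1}\Xi_{12}\}\,\mathbf c^T(I+\Xi_{11})^{-1}\mathbf c .$$
The same identity holds without error for $X_0$, whose matrix we denote by $\Xi_0$.

We have $\bar\Xi=E\Xi=(EX)^T(EX)/(n-1)=O(b^2)$. Since $\operatorname{tr}D=0$, the covariance formula for normal quadratic forms gives
$$\operatorname{Cov}(\Xi)=\Big(1+\frac{\operatorname{tr}D^2}{n-1}\Big)\operatorname{Cov}(\Xi_0)+O(b^2/n).$$
Cumulants of fixed order of $X^TX$ are $O(n)$. Hence the third and fourth central moments of $\Xi$ are $O(n^{-2})$.

The event $\{\|\Xi\|>1/2\}$ contributes an exponentially small amount to $EF_l(\Xi)$. Indeed, both the event and $F_l$ are rotation invariant, the event has exponentially small $\gamma$-probability, and $F_l$ has bounded fourth moments under $\gamma$. So (P.7) and Hölder's inequality apply.

Off this event, expand $F_l$ to third order about $\bar\Xi$, and subtract the corresponding expansion for $\Xi_0$. This yields
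$$EF_l(\Xi)-EF_l(\Xi_0)=F_l(\bar\Xi)-F_l(0)+\frac{\operatorname{tr}D^2}{2(n-1)}F_l''(0)[\operatorname{Cov}\Xi_0]+O\Big(\frac{b^2}n+\frac1{n^2}\Big).$$
For $l=1$, the explicit terms equal
$$(\mathbf c^T\bar\Xi_{12})^2+|\mathbf c|^2\operatorname{tr}D^2/(n-1)^2+O(b^6).$$
For $l=2$, they equal
$$|\mathbf c|^2\bar\Xi_{22}-\mathbf c^T\bar\Xi_{11}\mathbf c+O\{b^4+(nm)^{-1}\}.$$
All errors for $l=2$ are $O(\delta_n)$, and $\chi_n\le u_n$.

Finally, replace $\chi_n$ by $v_n$, $s$ by $1$, and $n-1$ by $n$. By (P.9), $nb^2\le m$ and $b^2/m\le\delta_n$, these changes fall within the error in (3). Returning to the original units proves (b). $\square$

### Proof of Theorem 3.2

The matrix $\Gamma$ is Toeplitz, with $\Gamma_{ij}-1_{\{i=j\}}=(w*w-2w)_{i-j}$. Conditions A.1 and A.3 hold with $m=nh$ and $b=Ch^2$. The diagonal is constant, so $\Lambda\lesssim1+nh^4$.

To check A.2, note that the symbol of $\Gamma$ is $(1-\widehat w)^2$, where $\widehat w(x)=\sum_jw_j\cos jx$. The weights are a mixture of uniform distributions on symmetric integer intervals. For an interval of odd length $k\ge3$,
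$$\frac{\sin(kx/2)}{k\sin(x/2)}\ge-\frac1{k\sin(\pi/k)}\ge-\frac2{3\sqrt3}.$$
Hence $\|\Gamma\|\le1.92$.

For $1/n\le|x|\le\pi$ we have $1-\widehat w(x)\ge2w_1(1-\cos x)\gtrsim n^{-3}$. The Fourier transform of a unit vector of length $n$ has at most a fraction $1/\pi$ of its squared norm on $|x|\le1/n$. Therefore the least eigenvalue of $\Gamma$ is $\gtrsim n^{-6}$, and A.2 holds.

Riemann sums and Taylor's formula give, uniformly on $\mathcal H_n$,
$$\operatorname{tr}D^2\sim\frac1h\int(K*K-2K)^2,\qquad \{A(\phi,g)\}_i=-\tfrac12\mu_2h^2(\phi'',g'')(t_i)+o(h^2).$$
In the first relation we used $\|D-(\Gamma-I)\|_F=O(1)$. The errors in (3) satisfy
$$u_n\delta_n\lesssim\frac{\sqrt n\,u_n}{n^2h}+n^{-\kappa}u_nh^4,\qquad \frac{h^4}n+h^{12}+\frac1{n^2}\lesssim h^{1/2}\Big(\frac1{n^2h}+h^8\Big).$$
This proves (4).

In case (i), the inequality $n^{-2}h^{-5}+h^4\gtrsim n^{-8/9}$ shows that $v_nh^4$ is uniformly negligible. It remains to minimize the first two terms.

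In case (ii), all three terms are positive. At the minimizer of the first and third, the second is negligible.

In case (iii), put $h^4=v_nx$. Then $\mathcal E_n/v_n^2$ equals $(a_1^2+o(1))x^2+(a_3+o(1))x$ plus a nonnegative term that tends to zero for fixed $x>0$. So the minimizing $x$ tends to $|a_3|/(2a_1^2)$, and the minimum is negative.

In each case the stated bandwidth belongs to $\mathcal H_n$ for large $n$. $\square$

### Proof of Proposition 3.1

Let $\widehat\vartheta$ be the fitted intercept and slope at a standard normal sample, and put $\tilde x=(1,\mathbf x^T)^T$.

We first get a crude moment bound. Comparison with $\vartheta=0$ shows, for each of the three fits, that $|\widehat\vartheta^T\tilde x_i|\le3\max_j|y_j|$ for at least $n/4$ indices $i$. For a large fixed $k_0$, the inverse of the least singular value of $k_0$ rows $\tilde x_i^T$ has a finite eighth moment. Summing over subsets of size $k_0$ gives $E|\widehat\vartheta|^8\le n^C$.

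For LTS and LMS, let $k$ be the coverage and let $r$ be the $k$th smallest $|y_i|$. Outside an event of exponentially small probability, $r$ lies in a fixed compact subset of $(0,\infty)$. Put
$$\ell_r(u)=\min(u^2,r^2)\ \text{ for LTS},\qquad \ell_r(u)=1_{\{|u|>r\}}\ \text{ for LMS},$$
and let $f_{\vartheta,r}=\ell_r(y-\vartheta^T\tilde x)-\ell_r(y)$.

With $P_n$ the empirical measure, $P_nf_{\widehat\vartheta,r}\le0$. For LMS this follows from the definition. For LTS it follows because the sum of the $k$ smallest $u_i^2$ equals $\max_{a\ge0}\{\sum_i\min(u_i^2,a^2)-(n-k)a^2\}$.

Since $y-\vartheta^T\tilde x\sim N(-\vartheta_0,1+|\vartheta_1|^2)$, uniformly for $r$ in the compact set,
$$Pf_{\vartheta,r}\gtrsim(|\vartheta|\wedge1)^2,\qquad Pf_{\vartheta,r}^2\lesssim\begin{cases}(|\vartheta|\wedge1)^2&\text{for LTS},\\ |\vartheta|\wedge1&\text{for LMS}.\end{cases}$$
These are bounded classes of VC type. Apply Talagrand's inequality for such classes (Giné and Guillou, 2001) on dyadic ranges of $Pf^2$. It gives
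$$|(P_n-P)f|\le(\log n)^C\{(Pf^2/n)^{1/2}+1/n\}$$
simultaneously over the class, except with probability smaller than every power of $n$. On this event $|\widehat\vartheta|\le n^{-1/2+o(1)}$ for LTS, and $|\widehat\vartheta|\le n^{-1/3+o(1)}$ for LMS.

For LAD, use $\ell(u)=|u|$, restrict to $|\vartheta|\le1$ by convexity, and truncate the covariates at $\log n$. The bounds are then those of LTS.

Together with the eighth moment bound, these estimates give the upper bounds on $u_n\ge v_n$. The lower bound $v_n\ge1/n$ follows from (P.9). For LMS, $n^{1/3}\widehat\vartheta$ has a nondegenerate limit law (Kim and Pollard, 1990; Davies, 1990), so Fatou's lemma gives $v_n\gtrsim n^{-2/3}$. $\square$

### Proof of Theorem 4.1

Drop the subscript $n$ from $\rho,\tau,\Psi$. Generate the sample by drawing i.i.d. pairs $(Z_a,U_a)$, $1\le a\le n$, and placing pair $a$ at position $\pi(a)$, where $\pi$ is an independent uniform permutation.

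Condition on all the $U_a$, and on the $U_j$ at positions outside $\{1,\dots,n\}$. The $Z_a$ are then independent of each other and of $\pi$, with densities
$$f_a(z)\propto f(z)\exp\{-|U_a-z|^2/(2\tau^2)\}.$$
The vector $\Delta$ is now a function of $\pi$ alone. Up to order and translation, the residuals are $Z_a-d_a(\pi)$, where $d_a(\pi)=\Delta_{\pi(a)}-n^{-1}\sum_i\Delta_i$.

Let $\mathcal G$ be the set of $\pi$ for which the bounds in B.2 hold, and write $\Psi_a=\Psi(U_a)$. On an event of probability tending to one, $P_\pi(\mathcal G)=1-o(1)$ and $|n^{-1}\sum_a\Psi_a|\le\rho$. Work on this event, and put
$$L(z)=E_\pi\Big[1_{\mathcal G}\prod_a\frac{f_a(z_a+d_a(\pi))}{f_a(z_a)}\Big].$$
Under $\bigotimes_af_a$ we have $EL=1-o(1)$. It suffices to show $EL^2\le1+o(1)$, since then $E|L-1|\to0$.

For $|d|,|d'|\le2\rho$, B.1 gives
$$\frac{f_a(z+d)f_a(z+d')}{f_a(z)}=f_a(z+d+d')\exp\big\{\tau^{-2}d^Td'-d^T\nabla^2\log f(z+d+d')\,d'+O(\rho^3)\big\}.$$
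The integral over $z$ is $\exp\{d^TJ_ad'+O(\rho^3)\}$, where $J_a=\tau^{-2}I-\int f_a\nabla^2\log f$. Hence, with $\pi'$ an independent copy of $\pi$,
$$EL^2\le e^{o(1)}E_{\pi,\pi'}\Big[1_{\{\pi,\pi'\in\mathcal G\}}\exp\sum_ad_a(\pi)^TJ_ad_a(\pi')\Big].$$

Fix $\pi'\in\mathcal G$, and let $c_a$ be $J_ad_a(\pi')$ minus its average over $a$. Then $\sum_ac_a=0$ and $|c_a|\lesssim\rho/\tau^2$. The exponent equals $\sum_ac_a^T\Delta_{\pi(a)}$. For $\pi\in\mathcal G$, it differs by $O(n\rho^3/\tau^2)=o(1)$ from
$$F(\pi)=\sum_ac_a^T\Big\{e_{\pi(a)}+\sum_{a'}W_{\pi(a)\pi(a')}\Psi_{a'}\Big\}.$$
The mean of the expression in braces is a vector not depending on $a$, plus $O(\rho^2)$. Therefore $EF=O(n\rho^3/\tau^2)=o(1)$.

Define
$$Y_i=\Big|\sum_jW_{ij}\Psi_{\pi^{-1}(j)}\Big|+\frac{\tau^2}\rho\Big|\sum_jW_{ji}^Tc_{\pi^{-1}(j)}\Big|.$$
Exchanging the contents of positions $i$ and $k$ changes $F$ by at most $C\rho\tau^{-2}(\rho+Y_i+Y_k)$.

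The first sum in $Y_i$ has mean $O(\rho)$ and the second has mean zero. Also $\sum_j(|W_{ij}|^2+|W_{ji}|^2)\lesssim\rho^2$. Applying (P.1) to each coordinate of these sums gives $E\exp\{Y_i^2/(C\rho^2)\}\le2$. Applying (P.1) to $F$, followed by Jensen's inequality, gives
$$Ee^{F-EF}\le\frac1n\sum_iE\exp\Big\{\frac{Cn\rho^4}{\tau^4}\Big(1+\frac{Y_i^2}{\rho^2}\Big)\Big\}=1+o(1).$$
The last step holds because $n\rho^4/\tau^4=(n\rho^3/\tau^2)^2/(n\rho^2)\to0$. The bound is uniform in $\pi'\in\mathcal G$, so $EL^2\le1+o(1)$. Removing the conditioning completes the proof. $\square$

### Proof of Corollary 4.1

Work with one coordinate, and absorb the scale into the score $\psi$. Put
$$\mu_{ij}=\mu(t_j)-\mu(t_i),\qquad \lambda=E\psi'(U_1)\gtrsim1,\qquad r_n=\{\log n/(nh)\}^{1/2}+h^2 .$$
The error $\Delta_i$ is a zero of the monotone function $G_i(x)=\sum_jw_{i-j}\psi(U_j+\mu_{ij}-x)$.

Within a window, $\mu_{ij}=O(h)$ and $\sum_jw_{i-j}\mu_{ij}=O(h^2)$. By symmetry $E\psi(U_1)=0$, so $EG_i(0)=O(h^2)$. Taylor's formula and Hoeffding's inequality give, with probability tending to one and for all $i$,
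$$G_i'(0)=-\lambda+O(r_n),$$
$$G_i(0)=EG_i(0)+\sum_jw_{i-j}\big[\psi(U_j)+\mu_{ij}\{\psi'(U_j)-\lambda\}\big]+O(r_n^2)=O(r_n).$$
Since $G_i''$ is bounded, monotonicity yields $\Delta_i=G_i(0)/\lambda+O(r_n^2)$.

Include in $e_i$ the mean and the terms with $j\notin\{1,\dots,n\}$. They are $O(r_n)$, again by Hoeffding's inequality. Then B.2 holds with $\Psi_n=(\psi,\psi'-\lambda)$ in each coordinate and $\rho_n=r_n\log n$. The conditions on $h$ and $\tau_n$ give B.3. $\square$
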